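\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Counting Recurrence Features: Type Changes and Jordan Blocks in Random Families of Recurrent Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recurrence features of a recurrent neural network (RNN) are the blocks in the real Jordan form of its recurrent matrix. A single Gaussian matrix has only first-order features, but a moving matrix passes through a second-order one when two exponential decays turn into an oscillation. This paper counts such events. Along half a turn of a Gaussian pencil of $d\times d$ matrices, the expected number of type changes is $d+\Theta(d^{1/4})$, and the colliding eigenvalues follow the semicircle law. More generally, a Gaussian family with $n-1$ parameters contains $(c_n+o(1))d^{n/2}$ real features of order $n$ on average, with limiting eigenvalue density proportional to $(1-x^2)^{(n-1)/2}$. This extends the Edelman--Kostlan--Shub law from real eigenvalues to real Jordan blocks of every size. As a consequence, a dense RNN undergoes about $\sqrt{\pi d/2}$ type changes per real feature, whereas a ParaRNN with $2\times2$ blocks undergoes one.
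\end{abstract}
\textit{Keywords}: Jordan block, level crossing, real Ginibre ensemble, recurrence feature, recurrent neural network

\section{Introduction}
An RNN carries information through time by multiplying its hidden state by a recurrent matrix, so the spectrum of this matrix is the usual starting point for interpreting its memory. \citet{cai2026} make this systematic by calling each real Jordan block a \emph{recurrence feature}. A block of size $n$ with a real eigenvalue has Type R-$n$ and describes exponential decay. Its counterpart for a conjugate pair has Type C-$n$ and describes a damped oscillation. They observe that a random matrix almost surely has no high-order features, and use this to support the default block size two of their block diagonal model, ParaRNN.

Their experiments also show that features change type during training. A statement about one random matrix cannot describe this, because a change of type takes place on the null set that such a statement discards. It is therefore natural to ask how often the features of a moving recurrent matrix change type, at which eigenvalues they do so, and how many features of each order appear once the matrix has enough freedom to reach them. This paper answers these questions for real features in the Gaussian model.

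The first-order case is classical. \citet{eks1994} proved that a $d\times d$ Gaussian matrix has about $\sqrt{2d/\pi}$ real eigenvalues, asymptotically uniform on $[-\sqrt d,\sqrt d]$. Second-order features on a line of matrices are known in physics as real level crossings. They were studied by \citet{sz2017} and by \citet{gsz2019}, who found that their expected number is $\sqrt2$ when $d=2$. A pencil has $d(d-1)$ complex crossings, and to our recollection the latter work also proposes, on numerical grounds, the value $\sqrt{d(d-1)}$ for the real ones. \citet{shapiro2026} studies the limiting distribution of all complex crossings. For symmetric matrices, where Jordan blocks cannot occur, the volume of the set with a repeated eigenvalue was computed by \citet{bkl2018}. For general real matrices we know only of bounds through algebraic degree, as in \citet{demmel1988}, and of no result giving the order of growth in $d$ for any $n\ge2$.

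The joint law of the eigenvalues does not answer the question, since the rate of collisions also depends on how fast eigenvalues move. For a simple eigenvalue this speed is its condition number, whose law is known \citep{cm1998,fyodorov2018,bd2020}. We need the corresponding quantity for an entire Jordan block. Our approach is to use the spectral projector of the block as the variable of integration, in the spirit of the eigenvector formulas of \citet{fyodorov2025}. This doubles a power of a determinant and so removes an absolute value.

There are three main results: (i) an exact formula for the intensity of Type R-$n$ features in every dimension; (ii) the estimate $d+\Theta(d^{1/4})$ for the number of type changes, which shows that $\sqrt{d(d-1)}$ is correct to first order but wrong for all large $d$; and (iii) the growth rate and limiting eigenvalue law for every order $n$. Section~\ref{sec:motivation} sets up the problem, and Sections~\ref{sec:exact} and~\ref{sec:large} state these results. Section~\ref{sec:para} applies them to ParaRNN, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Supplementary Material.

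\section{Motivation}\label{sec:motivation}
\subsection{Random Families of Recurrent Matrices}
Consider the recurrence $h_t=\sigma(Wh_{t-1}+W_xx_t+b)$ with $W\in\R^{d\times d}$. We say that $W$ has a Type R-$n$ feature at $\lambda\in\R$ if the $n\times n$ Jordan block with eigenvalue $\lambda$ occurs in its real Jordan form. This imposes $n-1$ conditions on $W$, so such features appear at isolated points of a family with $n-1$ parameters. Throughout, a \emph{Gaussian} matrix or vector has independent $N(0,1)$ entries.

\begin{definition}\label{def:count}
Let $1\le n\le d$, let $A_1,\dots,A_n$ be independent $d\times d$ Gaussian matrices, and put $W(\tau)=\sum_i\tau_iA_i$ for $\tau$ in the unit sphere $\mathbb S^{n-1}$. Let $\mathcal X$ be the set of pairs $(\tau,\lambda)$ such that $W(\tau)$ has a Type R-$n$ feature at $\lambda$. The intensity $\rho_{d,n}$ and the expected count $E_{d,n}$ are defined by
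\[
\frac12\,\E\sum_{(\tau,\lambda)\in\mathcal X}f(\lambda)=\int_\R f(\lambda)\rho_{d,n}(\lambda)\,d\lambda\quad(f\ge0),
\qquad E_{d,n}=\int_\R\rho_{d,n}(\lambda)\,d\lambda .
\]
\end{definition}

The factor $1/2$ identifies $(\tau,\lambda)$ with $(-\tau,-\lambda)$. Each $W(\tau)$ is Gaussian, as in Proposition 2 of \citet{cai2026}, and $E_{d,1}$ is the expected number of real eigenvalues. Rescaling the weights to variance $1/d$ leaves the counts unchanged and replaces $\lambda$ by $x=\lambda/\sqrt d$.

\subsection{Type Changes along a Path}
For $n=2$ the family is the path $W_\theta=A_1\cos\theta+A_2\sin\theta$.

\begin{proposition}\label{prop:path}
Almost surely, $W_\theta$ has a repeated eigenvalue at only finitely many $\theta\in[0,\pi)$. At each of these times it has one Type R-2 feature, through which two R-1 features turn into one C-1 feature or conversely. The expected number of such type changes in an interval of length $\alpha$ is $\alpha E_{d,2}/\pi$.
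\end{proposition}

For example, the segment from a Gaussian initialization to an independent Gaussian target $W^*$ is, up to scaling, a quarter turn. Gradient flow on $\|W-W^*\|^2$ follows this segment and hence makes $E_{d,2}/2$ type changes on average. Here and below, $\|\cdot\|$ is the Frobenius norm.

\section{The Intensity of Real Recurrence Features}\label{sec:exact}
Put $m=d-n$ and $\kappa_k=2^{-k/2}/\Gamma(k/2)$. Let $N$ be a strictly upper triangular $n\times n$ matrix with independent $N(0,1)$ entries above the diagonal. Let $Y\in\R^{n\times m}$ and $Z\in\R^{m\times m}$ be Gaussian, with $N,Y,Z$ independent. Define $G$ and $R\in\R^{n\times m}$ by
\begin{equation}\label{eq:R}
G=Z-\lambda I,\qquad NR-RG=Y .
\end{equation}
For a positive definite $n\times n$ matrix $X$, let
\[
V(N,X)=\Big(\det\big[\tr\{N^iX(N^j)^\top\}\big]_{i,j=1}^{n-1}\Big)^{1/2}.
\]
Empty determinants equal one.

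\begin{theorem}[Exact intensity]\label{thm:exact}
For all $1\le n\le d$, the intensity is the continuous function
\[
\rho_{d,n}(\lambda)=n(2\pi)^{(n-1)/2}\kappa_{m+1}\cdots\kappa_d\;e^{-n\lambda^2/2}\;\E\big[|\det G|^n\,V(N,I+RR^\top)\big].
\]
In particular, $E_{2,2}=\sqrt2$, $E_{3,3}=3\sqrt3/2$, and
\[
E_{3,2}=\frac{\sqrt6}{\pi}\Big(\sqrt2+3\arcsin\frac1{\sqrt3}\Big)=2.542\ldots
\]
\end{theorem}

For $n=1$ this is the formula of \citet{eks1994}, and the value of $E_{2,2}$ agrees with \citet{gsz2019}. The new factor $V$ measures how quickly a perturbation splits the Jordan block. Since $E_{3,2}>\sqrt6$, the rule $\sqrt{d(d-1)}$ already fails at $d=3$.

\section{Limit Laws for Large Hidden Dimension}\label{sec:large}
\subsection{The Number and Location of Type Changes}
Let $\gamma$ have the gamma distribution with shape $d-1$ and scale one, and put
\[
p_0(\lambda)=\mathbb P(\gamma>\lambda^2),\qquad p_1(\lambda)=\E(\gamma-\lambda^2)_+ .
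\]

\begin{theorem}[Type changes]\label{thm:two}
Let $d\ge5$. There are absolute constants $c,C>0$ for which the following hold.
\begin{itemize}
\item[(i)] For every $\lambda$,
\[
\frac2\pi\,\E\sqrt{(\gamma-\lambda^2)_+}\le\frac2\pi\sqrt{p_0p_1}\le\rho_{d,2}(\lambda)\le\sqrt{\frac2\pi}\,\sqrt{p_0p_1}.
\]
In particular, $E_{d,2}\ge d-1$.
\item[(ii)] Uniformly over $d-\lambda^2\ge C\sqrt d$,
\[
\rho_{d,2}(\lambda)=\frac2\pi\sqrt{d-\lambda^2}\,\Big\{1+O\Big(\frac{d}{(d-\lambda^2)^2}\Big)\Big\}.
\]
\item[(iii)] For all sufficiently large $d$, $\;d+cd^{1/4}\le E_{d,2}\le d+Cd^{1/4}$.
\end{itemize}
\end{theorem}

Real features are spread uniformly over $(-\sqrt d,\sqrt d)$, but their collisions follow the semicircle law. In the scale $x=\lambda/\sqrt d$, the rate of type changes per real feature is thus proportional to $\sqrt{d(1-x^2)}$, so features with long memory change type least often. The excess of order $d^{1/4}$ comes from the two ends of the interval.

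\subsection{Features of Arbitrary Order}
For a strictly upper triangular $N$ and a positive definite $\Omega$, both $n\times n$, define
\begin{align*}
F(N,\Omega)&=(\det\Omega)^{(n-1)/2}\det(I+N\Omega^{-1}N^\top)^n\,V(N,\Omega^{-1}),\\
Q(N,\Omega)&=\|N\|^2+\|\Omega^{1/2}N\Omega^{-1/2}\|^2,\\
b_n&=\frac{n}{2^n(2\pi)^{(n^2-n+1)/2}\prod_{j=0}^{n-1}(2j)!}\iint F\,e^{-(Q+\tr\Omega)/2}\,dN\,d\Omega ,
\end{align*}
where $dN=\prod_{i<j}dN_{ij}$ and $d\Omega=\prod_{i\le j}d\Omega_{ij}$.

\begin{theorem}[Features of order $n$]\label{thm:all}
Fix $n\ge1$. Then $0<b_n<\infty$ and, as $d\to\infty$,
\[
d^{-(n-1)/2}\rho_{d,n}(x\sqrt d)\longrightarrow b_n(1-x^2)^{(n-1)/2}\,\mathbf 1\{|x|<1\}
\]
for every $x\ne\pm1$ and in $L^1(\R)$. Consequently,
\[
E_{d,n}\sim c_nd^{n/2},\qquad c_n=b_n\,\frac{\sqrt\pi\,\Gamma((n+1)/2)}{\Gamma(n/2+1)} .
\]
The first three constants are $c_1=\sqrt{2/\pi}$, $c_2=1$ and $c_3=3/\sqrt{2\pi}$.
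\end{theorem}

The limiting eigenvalue law is that of one coordinate of a uniform point in the unit ball of $\R^n$. The uniform law for real eigenvalues and the semicircle law for type changes are its first two cases. The factor $1-x^2$ is the one that governs squared eigenvalue condition numbers in \citet{cm1998} and \citet{fyodorov2018}, and each additional order contributes one square root of it.

\section{Extension to ParaRNN}\label{sec:para}
In a ParaRNN, the recurrent matrix is a direct sum of $K$ blocks of size $d_s$, with $d=Kd_s$. Let the blocks run over independent families as in Definition~\ref{def:count}, with a common $\tau$. The Jordan blocks of a direct sum are those of its summands, so eigenvalues from different summands cross without changing type. The preceding results therefore apply block by block.

\begin{corollary}
For $n\le d_s$, the expected count of Type R-$n$ features in a ParaRNN is $KE_{d_s,n}$. For fixed $n$ and $d_s\to\infty$, it equals $(c_n+o(1))\,d\,d_s^{n/2-1}$. For $d_s=2$, the expected number of R-1 features and the expected number of type changes per half turn both equal $d/\sqrt2$.
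\end{corollary}

At a fixed hidden dimension, small blocks make R-1 features more common and features of order three or more rarer. Order two is the dividing case, in which the count is of order $d$ for every $d_s\ge2$. Block diagonalization thus saves at most a constant factor in type changes, but spreads them over many more real features. The ratio of expected type changes to expected real features is asymptotic to $\sqrt{\pi d/2}$ for a dense RNN and equals one for $d_s=2$. In this average sense, the R-1 labels of a ParaRNN remain stable as the network widens, while those of a dense RNN do not.

\section{Conclusion and Discussion}\label{sec:conclusion}
This paper determines how many real recurrence features of each order occur in a Gaussian family of recurrent matrices, and where their eigenvalues lie. Several questions remain. The results concern expectations, and concentration is not proved. The constants $c_n$ for $n\ge4$ are given as integrals that we have not evaluated. Features of Type C-$n$ with $n\ge2$ need $2n-2$ parameters and are not counted here. Finally, a Gaussian path is an idealization, and we make no claim about the trajectories produced by training on a task.

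\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large Supplementary Material\end{center}

Section~\ref{app:exact} proves Theorem~\ref{thm:exact} and Proposition~\ref{prop:path}. Section~\ref{app:tools} collects three auxiliary results, which are used for Theorem~\ref{thm:two} in Section~\ref{app:two} and for Theorem~\ref{thm:all} in Section~\ref{app:all}. We write $\Delta(x)=\prod_{i<j}(x_i-x_j)$. The duplication formula gives $\kappa_{k+1}\kappa_{k+2}=1/(\sqrt{8\pi}\,k!)$.

\section{Proofs for Sections \ref{sec:motivation} and \ref{sec:exact}}\label{app:exact}
\subsection{Proof of Theorem \ref{thm:exact}}
Let $\Sigma$ be the set of pairs $(A,\lambda)$ in which $\lambda$ is a real eigenvalue of $A$ with algebraic multiplicity $n$ and geometric multiplicity one. Let $\phi$ be the Gaussian density on $\R^{d\times d}$.

\paragraph{Step 1: local structure.}
A complex conjugacy class has dimension at most $d^2-d$, so the matrices with at most $d-j$ distinct eigenvalues have codimension at least $j$. By counting dimensions, the family $W(\mathbb S^{n-1})$ almost surely misses any semialgebraic set of codimension at least $n$. It therefore has no eigenvalue of multiplicity above $n$, and $\mathcal X=\{(\tau,\lambda):(W(\tau),\lambda)\in\Sigma\}$.

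Near a point of $\Sigma$, let $x_1,\dots,x_n$ be the eigenvalues close to $\lambda$, with mean $\bar x$ and total spectral projector $P$. Then $\Sigma$ is cut out by the analytic functions
\[
s_j=\frac1j\sum_i(x_i-\bar x)^j=\frac1j\tr\{(A-\bar xI)^jP\},\qquad 2\le j\le n .
\]
On $\Sigma$, the derivative of $s_j$ in direction $E$ is $\tr\{(A-\lambda I)^{j-1}PE\}$. After an orthogonal conjugation,
\begin{equation}\label{eq:schur}
A=\lambda I+\begin{pmatrix}N&Y\\0&G\end{pmatrix},\qquad
(A-\lambda I)^jP=\begin{pmatrix}N^j&N^jR\\0&0\end{pmatrix},
\end{equation}
with $R$ as in \eqref{eq:R}. The gradients of $s_2,\dots,s_n$ thus span a parallelepiped of volume $V=V(N,I+RR^\top)>0$. Hence $\Sigma$ is immersed in $\R^{d\times d}$ with codimension $n-1$. Let $\mathcal H$ be its surface measure.

\paragraph{Step 2: the Kac--Rice formula.}
Complete $\tau$ locally to an orthonormal basis $\tau,e_1,\dots,e_{n-1}$. Consider the map that sends $\tau$, a point $W(\tau)$ of $\Sigma$, and the matrices $W(e_1),\dots,W(e_{n-1})$ to $(A_1,\dots,A_n)$. Its Jacobian is the absolute determinant of the components of the $W(e_j)$ normal to $\Sigma$. These components form an $(n-1)\times(n-1)$ Gaussian matrix, so the area formula gives
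\begin{equation}\label{eq:kr}
\frac12\,\E\sum_{(\tau,\lambda)\in\mathcal X}f(\lambda)=C_n\int_\Sigma f(\lambda)\phi(A)\,d\mathcal H .
\end{equation}
The constant $C_n$ is the same for every manifold of codimension $n-1$. A linear subspace is met at two points $\pm\tau$ and has $\int\phi\,d\mathcal H=(2\pi)^{-(n-1)/2}$. Hence $C_n=(2\pi)^{(n-1)/2}$.

\paragraph{Step 3: the surface measure.}
The partial Schur formula of \citet{eks1994} states that, for Gaussian $A$ and for $g\ge0$ invariant under orthogonal conjugation,
\[
\E\sum_{x\text{ real eigenvalue}}g(A,x)=\kappa_d\int_\R e^{-x^2/2}\,\E\Big[|\det(Z'-xI)|\,g\Big(\begin{pmatrix}x&y\\0&Z'\end{pmatrix},x\Big)\Big]dx,
\]
where $y$ and $Z'$ are independent and Gaussian. Applying it $n$ times gives
\[
\E\sum_{x_1>\dots>x_n}g(A,x)=\kappa_{m+1}\cdots\kappa_d\int_{x_1>\dots>x_n}\!\!\Delta(x)e^{-\|x\|^2/2}\,
\E\Big[\prod_i|\det(Z-x_iI)|\;g(A_x,x)\Big]dx,
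\]
where $A_x=\left(\begin{smallmatrix}\Diag(x)+N&Y\\0&Z\end{smallmatrix}\right)$. Note that $\Delta(x)\,dx=n\,d\bar x\,ds_2\cdots ds_n$.

Take $g(A,x)=g_0(A,\bar x)\chi_\epsilon(s_2,\dots,s_n)$. Here $g_0$ is continuous, invariant, and supported in a small neighborhood of a compact subset of $\Sigma$. The probability densities $\chi_\epsilon$ have supports shrinking to $0$ inside the open set of values of $s$ attained by distinct real $x_i$. Let $\epsilon\to0$, using the coarea formula on the left. We obtain
\begin{equation}\label{eq:leray}
\int_\Sigma g_0\,\frac{\phi}{V}\,d\mathcal H=n\,\kappa_{m+1}\cdots\kappa_d\int_\R e^{-n\lambda^2/2}\,\E\big[|\det G|^ng_0(A,\lambda)\big]d\lambda ,
\end{equation}
with $A$ on the right given by \eqref{eq:schur}. As an identity of measures, this extends to all invariant measurable $g_0\ge0$ on $\Sigma$. The choice $g_0=f(\lambda)V$ and \eqref{eq:kr} give the formula for $\rho_{d,n}$.

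\paragraph{Step 4: continuity.}
With $B=A-\lambda I$, the Laurent expansion of the resolvent gives
\[
\operatorname{adj}(zI-B)=\det(zI-G)\sum_{j=0}^{n-1}z^{n-1-j}B^jP+O(z^n).
\]
The coefficients of $z^0,\dots,z^{n-2}$ are polynomials in $B$, and they span a parallelepiped of volume $|\det G|^{n-1}V$. Thus $|\det G|^nV$ is continuous and polynomially bounded, and $\rho_{d,n}$ is finite and continuous.

\paragraph{Step 5: small dimensions.}
For $n=2$ we have $V=|N_{12}|(1+\|yG^{-1}\|^2)^{1/2}$, where $y$ is the last row of $Y$. Therefore
\begin{equation}\label{eq:rho2}
\rho_{d,2}(\lambda)=\sqrt{\frac2\pi}\,\frac{e^{-\lambda^2}}{m!}\,\E\Big[(\det G)^2\sqrt{1+\|yG^{-1}\|^2}\Big].
\end{equation}
For $m=0$ the integral of this function is $\sqrt2$. For $m=1$ it is $\sqrt2\,\E[|w|\sqrt{w^2+y^2}]$ with $w\sim N(0,3/2)$. In polar coordinates this equals $(2\sqrt6/\pi)\int_0^1\sqrt{3-s^2}\,ds$, which is the stated value of $E_{3,2}$. For $d=n=3$ we have $V=|ab|\sqrt{a^2+b^2}$ with $a=N_{12}$ and $b=N_{23}$. Its mean is $3/\sqrt{2\pi}$, and $6\pi\kappa_1\kappa_2\kappa_3=3/2$, so $E_{3,3}=3\sqrt3/2$. \qed

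\subsection{Proof of Proposition \ref{prop:path}}
Matrices with at most $d-2$ distinct eigenvalues, or with an eigenvalue of geometric multiplicity at least two, have codimension at least two. The path almost surely misses them, so each repeated eigenvalue on it is a single R-2 feature. By Sard's theorem for the map in Step 2, the path almost surely meets $\Sigma$ transversally. The meeting times are then isolated and form a closed set, so there are finitely many. At each of them $s_2=(x_1-x_2)^2/4$ changes sign, which exchanges two real eigenvalues with a conjugate pair. The last claim follows from the stationarity of $W_\theta$. \qed

\section{Auxiliary Results}\label{app:tools}
The first lemma is the change of variables on which both limit theorems rest. For a symmetric matrix $0<U<I$, put
\[
S=U^{-1}-I,\qquad M=(I-U)^{1/2}NU^{-1/2}(I-U)^{1/2}-\lambda U^{1/2}.
\]

\begin{lemma}\label{lem:change}
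Fix a strictly upper triangular $r\times r$ matrix $N$, and let $k\ge r$ and $p\ge0$. Let $Y\in\R^{r\times k}$ and $Z\in\R^{k\times k}$ be independent and Gaussian, and define $G,R$ by \eqref{eq:R}. For measurable $\Phi\ge0$,
\begin{multline*}
\E\big[|\det G|^p\,\Phi\big((I+RR^\top)^{-1}\big)\big]
=\frac{\kappa_{k-r+1}\cdots\kappa_k}{(2\pi)^{r(r-1)/4}}\int_{0<U<I}\Phi(U)(\det U)^{\frac{p-1}2}\det(I-U)^{\frac{k-r-1}2}\\
\times e^{-\|U^{1/2}(N+\lambda I)S^{1/2}\|^2/2}\;\E\big|\det\{Z+M\oplus(-\lambda I_{k-r})\}\big|^{p+r}\,dU .
\end{multline*}
\end{lemma}

\begin{proof}
The linear map $R\mapsto Y$ has Jacobian $|\det G|^r$. Writing $S=RR^\top$, $U=(I+S)^{-1}$ and $B=(N+\lambda I)R$, the left side becomes
\[
(2\pi)^{-rk/2}\int\Phi(U)\,\E\big[|\det G|^{p+r}e^{-\|B-RZ\|^2/2}\big]dR .
\]
The law of $Z$ is invariant under orthogonal conjugation, so we may take $R=(S^{1/2},0)$ inside the expectation. If $Z_1$ consists of the first $r$ rows of $Z$, then
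\[
\|Z_1\|^2+\|B-S^{1/2}Z_1\|^2=\|U^{-1/2}(Z_1-US^{1/2}B)\|^2+\|U^{1/2}B\|^2 .
\]
Substitute $Z_1=US^{1/2}B+U^{1/2}Z_1'$, with Jacobian $(\det U)^{k/2}$. The first $r$ rows of $G$ become $U^{1/2}\{Z_1'+(M,0)\}$, which contributes a further factor $(\det U)^{(p+r)/2}$. Finally, Lebesgue measure $(2\pi)^{-rk/2}dR$ pushes forward to
\[
(2\pi)^{-r(r-1)/4}\kappa_{k-r+1}\cdots\kappa_k(\det S)^{(k-r-1)/2}dS,
\]
as in the Wishart density, and $dS=(\det U)^{-r-1}dU$.
\end{proof}

The next identity is a known duality for moments of characteristic polynomials; see \citet{fr2009} and \citet{lz2022} for formulas of this type. We include the derivation to fix the normalization.

\begin{lemma}\label{lem:dual}
Let $Z$ be Gaussian and $X$ a fixed real matrix, both $k\times k$. With $z_n=\prod_{j=1}^n\{(2j)!(2j-2)!/2\}$,
\[
\E\det(Z+X)^{2n}=\frac1{z_n}\int_{(0,\infty)^n}\Delta(a)^4\prod_{l=1}^ne^{-a_l}\det(a_lI+XX^\top)\,da .
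\]
\end{lemma}

\begin{proof}
By the singular value decomposition we may take $X=\Diag(x_1,\dots,x_k)$. Write the power of the determinant as the Berezin integral of $\exp\sum_{\alpha=1}^{2n}\bar\psi_\alpha^\top(Z+X)\psi_\alpha$. Averaging over $Z$ produces the factor
\[
\exp\Big\{-\sum_{\alpha<\beta}(\bar\psi_\alpha^\top\bar\psi_\beta)(\psi_\alpha^\top\psi_\beta)\Big\}
=\E\exp\sum_{\alpha<\beta}\big(C_{\alpha\beta}\bar\psi_\alpha^\top\bar\psi_\beta-\bar C_{\alpha\beta}\psi_\alpha^\top\psi_\beta\big),
\]
where $C$ is skew-symmetric with independent standard complex Gaussian entries above the diagonal. A unitary congruence reduces $C$ to $2\times2$ blocks with off-diagonal entries $\pm\sqrt{a_l}$, and the Berezin integral then equals $\prod_{i,l}(x_i^2+a_l)$. The $a_l$ have density proportional to $\Delta(a)^4e^{-\sum a_l}$ \citep{hua1963}, and $z_n$ is the Laguerre form of Selberg's integral.
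\end{proof}

\begin{lemma}[\citealp{borell1973}]\label{lem:borell}
If $f$ is log-concave on $(0,\infty)$ with $0<\int f<\infty$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty u^{p-1}f(u)\,du$ is log-concave on $(0,\infty)$.
\end{lemma}

\begin{proof}
Given $p<q<r$, choose $g(u)=ce^{-\beta u}$ with the same integrals as $f$ at $p$ and $r$. Unless $f=g$ almost everywhere, $f-g$ changes sign twice, with pattern $-,+,-$. Since $u^{q-p}$ is a concave function of $u^{r-p}$, some combination $u^{q-1}-Au^{p-1}-Bu^{r-1}$ has the same sign as $f-g$. Hence $\int u^{q-1}f\ge\int u^{q-1}g$. For $g$, the function in the statement is log-linear.
\end{proof}

We use the following consequences. A positive variable $\sigma$ with a log-concave density has $\E\sigma^2\le2(\E\sigma)^2$. If $u$ has density proportional to $u^{-1/2}f(u)$ with $f$ log-concave, then
\begin{equation}\label{eq:reverse}
(\E\sqrt u)^2\ge\frac2\pi\,\E u,\qquad \E u^2\le3(\E u)^2 .
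\end{equation}
If also $\vartheta=-2(\log f)'(0)>0$, then $f(u)e^{\vartheta u/2}$ is nonincreasing. Thus $u$ is stochastically smaller than $\chi_1^2/\vartheta$, and
\begin{equation}\label{eq:dominate}
\E u\le1/\vartheta,\qquad \E\sqrt u\le\sqrt{2/(\pi\vartheta)} .
\end{equation}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
The proof expresses $\rho_{d,2}$ as a moment of order $1/2$, lying between two moments that are known exactly. Log-concavity then controls the gap. Here $m=d-2\ge3$.

Let $G_k=Z_k-\lambda I$, where $Z_k$ is $k\times k$ Gaussian, and let $y$ be an independent Gaussian row. Define
\[
u_k=\frac1{1+\|yG_k^{-1}\|^2},\qquad w_k=\frac{|\det G_k|}{\sqrt{u_k}},\qquad
D_{k,p}(s)=\E\big|\det\{Z_k-\Diag(\sqrt s,\lambda,\dots,\lambda)\}\big|^p .
\]
Let $\E_{k,p}$ denote expectation over $u=u_k$ under the probability measure weighted by $w_k^p$. By Lemma~\ref{lem:change} with $r=1$, the density of $u$ under this measure is proportional to $u^{-1/2}f_{k,p}(u)$, where
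\begin{equation}\label{eq:f}
f_{k,p}(u)=(1-u)^{k/2-1}e^{\lambda^2u/2}D_{k,p+1}(\lambda^2u)\,\mathbf 1\{u<1\}.
\end{equation}
The columns of $\binom{y}{G_k}$ span a parallelepiped of volume $w_k$, and their unit normal has first coordinate $\pm\sqrt{u_k}$. Adding one more column therefore gives
\begin{equation}\label{eq:rec}
D_{k+1,p}(s)=\E\big[w_k^p\,|g-\sqrt{su_k}|^p\big],
\end{equation}
with an independent $g\sim N(0,1)$.

Lemma~\ref{lem:dual} with $n=1$ gives $e^{-\lambda^2}\E(\det G_m)^2=m!\,p_0$. It also gives $e^{-\lambda^2}\E w_m^2=e^{-\lambda^2}D_{m+1,2}(0)=m!\,p_1$. Hence \eqref{eq:rho2} reads
\begin{equation}\label{eq:half}
\rho_{d,2}=\sqrt{2/\pi}\;p_1\,\E_{m,2}\sqrt u,\qquad\text{while}\qquad \E_{m,2}u=p_0/p_1 .
\end{equation}

\begin{lemma}\label{lem:lc}
The functions $f_{m-1,3}$ and $f_{m,2}$ are log-concave.
\end{lemma}

\begin{proof}
By \eqref{eq:f}, it suffices to treat $D_{m-1,4}$ and $D_{m,3}$ on $[0,\infty)$.

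By Lemma~\ref{lem:dual}, $D_{m-1,4}(s)$ is proportional to $s^2+\alpha s+\beta$. Here $\alpha=\E(a_1+a_2)$ and $\beta=\E a_1a_2$ under the density proportional to
\begin{equation}\label{eq:a}
(a_1-a_2)^4\prod_{l=1}^2(a_l+\lambda^2)^{m-2}e^{-a_l},\qquad a_1>a_2>0 .
\end{equation}
This density is log-concave, and so is that of $a_1+a_2$ by Pr\'ekopa's theorem. Thus $2\beta\le\E(a_1+a_2)^2/2\le\alpha^2$, which makes the quadratic log-concave on $[0,\infty)$.

By \eqref{eq:rec}, $D_{m,3}(s)$ is proportional to $D(s)=\E_{m-1,3}H(su)$, where
\[
H(x)=\frac{\E|g-\sqrt x|^3}{\E|g|^3}={}_1F_1(-\tfrac32;\tfrac12;-\tfrac x2).
\]
Let $\mathbf g$ be Gaussian in $\R^3$, let $e$ be a unit vector, and let $\eta\sim\mathrm{Beta}(1/2,2)$. Differentiation gives
\[
H'(x)=\tfrac32\,{}_1F_1(-\tfrac12;\tfrac32;-\tfrac x2)=\frac{3\,\E\|\mathbf g+\sqrt x\,e\|}{2\,\E\|\mathbf g\|},\qquad
H''(x)=\tfrac14\,{}_1F_1(\tfrac12;\tfrac52;-\tfrac x2)=\tfrac14\,\E e^{-x\eta/2}.
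\]
So $H'$ is increasing and concave, with $H'(0)=3/2$. Moreover, $H'(x)/\sqrt x$ is nonincreasing, because $t\mapsto\E\|t\mathbf g+e\|$ is even and convex. These facts give
\[
H/H'\le\tfrac23+x,\qquad x^2H''/H'\le\min\{x^2/6,\,x/2\}.
\]

Fix $s>0$. Give $u$ the density proportional to $u^{-1/2}f_{m-1,3}(u)H'(su)$, and put $x=su$ and $\bar x=\E x$. The product $f_{m-1,3}(u)H'(su)$ is log-concave, so $\E x^2\le3\bar x^2$ by \eqref{eq:reverse}. Therefore
\[
\frac{D(s)D''(s)}{D'(s)^2}=\frac{\E[H/H']\;\E[x^2H''/H']}{\bar x^2}
\le\frac12\Big(\frac23+\bar x\Big)\min\Big\{1,\frac1{\bar x}\Big\}\le\frac56 ,
\]
and $D$ is log-concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}(i)]
In \eqref{eq:half}, Jensen's inequality gives the upper bound. Lemma~\ref{lem:lc} and \eqref{eq:reverse} give $\rho_{d,2}\ge(2/\pi)\sqrt{p_0p_1}$. The leftmost inequality is Cauchy--Schwarz. Its left side integrates to $\E\gamma=d-1$.
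\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}(ii)]
Let $L=m-\lambda^2\ge C\sqrt m$ with $C$ large. By Chebyshev's inequality, $p_0=1-O(m/L^2)$ and
\[
p_1=L+1+\E(\lambda^2-\gamma)_+=L\{1+O(m/L^2)\}.
\]
The lower bound now follows from (i).

For the upper bound, write $a_l=L+\sqrt m\,\xi_l$ in \eqref{eq:a}. Up to ordering, the $a_l+\lambda^2$ are independent gamma variables of shape $m-1$, reweighted by $(\xi_1-\xi_2)^4\mathbf 1\{a_1,a_2>0\}$. The mean of this weight is bounded below, so the reweighted $\xi_l$ have bounded second moments. Thus $\alpha=2L+O(\sqrt m)$ and $\beta=L^2+O(L\sqrt m)$, which gives $\alpha/\beta\le3/L$. By \eqref{eq:f},
\[
-2(\log f_{m-1,3})'(0)=L-3-2\lambda^2\alpha/\beta\ge L/2 .
\]
Hence $\E_{m-1,3}u\le2/L$ by \eqref{eq:dominate}. In turn,
\[
-2(\log f_{m,2})'(0)=L-2-3\lambda^2\,\E_{m-1,3}u\ge L-8m/L .
\]
Now \eqref{eq:dominate} and \eqref{eq:half} give $\rho_{d,2}\le(2/\pi)\sqrt L\,\{1+O(m/L^2)\}$. Replacing $L$ by $d-\lambda^2=L+2$ is within the stated error.
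\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}(iii)]
On the region $L\ge C\sqrt m$, the main term $(2/\pi)\sqrt L$ integrates to at most $m$. The error $O(mL^{-3/2})$ integrates to $O(m^{1/4})$. On the remaining region put $t=(\lambda^2-m)/\sqrt m\ge-C$. There $p_1=O(\sqrt m)$, and $p_0=O((1+t_+)^{-4})$ by a fourth moment bound. Since $|d\lambda|\le dt$ for large $m$, part (i) shows that this region also contributes $O(m^{1/4})$.

For the lower bound, part (i) gives
\[
E_{d,2}\ge d-1+\frac2\pi\int_\R\Big\{\sqrt{p_0p_1}-\E\sqrt{(\gamma-\lambda^2)_+}\Big\}d\lambda ,
\]
with a nonnegative integrand. At $\lambda=\sqrt m+t$, the central limit theorem and uniform integrability show that $m^{-1/4}$ times the integrand tends to
\[
\sqrt{\mathbb P(g>2t)\,\E(g-2t)_+}-\E\sqrt{(g-2t)_+}>0 .
\]
Fatou's lemma completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}
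We first reduce the intensity to an integral whose dimension does not depend on $d$, and then apply dominated convergence. Constants $C$ depend only on $n$.

\subsection{An Integral of Fixed Dimension}
Let $\mu=d-2n-1\ge0$. Apply Lemma~\ref{lem:change} with $r=p=n$ and $k=m$ to Theorem~\ref{thm:exact}. The determinant now has the even power $2n$, so Lemma~\ref{lem:dual} applies. Since $\tr N=0$,
\[
\|U^{1/2}(N+\lambda I)S^{1/2}\|^2=\|U^{1/2}NS^{1/2}\|^2-2\lambda\tr(UN)+\lambda^2(n-\tr U).
\]
The resulting factors $e^{-(a_l+\lambda^2)}(a_l+\lambda^2)^{\mu+1}$ are unnormalized gamma densities. Let $\gamma_1,\dots,\gamma_n$ be independent gamma variables of shape $\mu+2$, and put $a_l=\gamma_l-\lambda^2$. Pairing the constants $\kappa_{\mu+2},\dots,\kappa_d$ by the duplication formula, we obtain
\begin{equation}\label{eq:fixed}
\rho_{d,n}(\lambda)=\frac{n}{2^n(2\pi)^{(n^2-n+1)/2}z_n}\prod_{j=0}^{n-1}\frac{(\mu+1)!}{(\mu+1+2j)!}\;
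\E\big[\Delta(a)^4\,\mathbf 1\{\min_la_l>0\}\,J\big],
\end{equation}
where
\begin{align*}
J&=\iint_{0<U<I}(\det U)^{(n-1)/2}\,V(N,U^{-1})\prod_{l=1}^n\det(a_lI+MM^\top)\,e^{-\mathcal E/2}\,dN\,dU,\\
\mathcal E&=q-2\lambda\tr(UN)-\lambda^2\tr U-\mu\log\det(I-U),\qquad q=\|N\|^2+\|U^{1/2}NS^{1/2}\|^2 .
\end{align*}
Because $Q(N,U)=q+\|U^{1/2}N\|^2$, we have $q\le Q\le2q$.

\begin{lemma}\label{lem:int}
For every $\epsilon>0$, the function $Fe^{-\epsilon(Q+\tr\Omega)}$ is integrable.
\end{lemma}

\begin{proof}
Take $\mu=0$ and $\lambda=0$ in \eqref{eq:fixed}, whose left side is finite. Then $\mathcal E=q\le Q$. If $U<I/2$ and $a_l\ge1$, then $\det(a_lI+MM^\top)\ge4^{-n}\det(I+NU^{-1}N^\top)$. Hence $Fe^{-Q/2}$ is integrable over $\{\Omega<I/2\}$.

For $s,t\ge1$ we have $F(sN,t\Omega)\le(st)^CF(N,\Omega)$ and $Q(sN,t\Omega)=s^2Q(N,\Omega)$. By scaling, the integral of $Fe^{-\epsilon Q}$ over $\{\Omega<tI\}$ is finite and grows at most polynomially in $t$. The factor $e^{-\epsilon\tr\Omega}$ absorbs this growth.
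\end{proof}

\subsection{A Uniform Bound}
For $\mu\ge1$, put $\omega=\lambda^2/\mu$ and $L=\max\{\mu-\lambda^2,\sqrt\mu\}$, and define
\[
\Lambda(\omega)=\max_{0<v\le1}\{\omega(1-v)+\log v\}=(\omega-1-\log\omega)\,\mathbf 1\{\omega>1\}.
\]

\begin{lemma}\label{lem:energy}
For all $\lambda$, $N$ and $0<U<I$, we have $\mathcal E\ge q/9+L\tr U-\frac53n\mu\Lambda(\omega)-C$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_n\in(0,1)$ be the eigenvalues of $I-U$, with mean $\bar v$. Let $\nu_i$ be the diagonal entries of $N$ in a corresponding orthonormal eigenbasis. Since $\tr N^2=0$, we have $\|N\|^2=\frac12\|N+N^\top\|^2\ge2\sum_i\nu_i^2$, and so $q\ge\sum_i(2+v_i)\nu_i^2$. Since $\sum_i\nu_i=0$,
\[
2\lambda\tr(UN)=2\lambda\sum_i(\bar v-v_i)\nu_i\le\frac89q+\frac98\mu\omega T,\qquad
T=\sum_i\frac{(v_i-\bar v)^2}{2+v_i}.
\]

We bound $T$ in two ways. First, $T\le n/8$. Second, $z-1-\log z\ge(z-1)^2/\max\{1+z,2z\}$ for $z>0$. At $z=v_i/\bar v$, the right side is at least $(v_i-\bar v)^2/(1+v_i)$. As $(1+v_i)/(2+v_i)\le2/3$, summing over $i$ gives
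\[
T\le\tfrac23\mathcal B,\qquad \mathcal B=n\log\bar v-\log\det(I-U).
\]
Convexity of $\Lambda$ gives $\omega\le4/3+4\Lambda(\omega)$. Using one bound on $T$ for each of these two terms,
\[
\tfrac98\mu\omega T\le\mu\mathcal B+\tfrac9{16}n\mu\Lambda(\omega).
\]
Since $\tr U=n(1-\bar v)$, it follows that
\[
\mathcal E\ge q/9+L\tr U-n\mu\big\{\Lambda(\omega+L/\mu)+\tfrac9{16}\Lambda(\omega)\big\}.
\]
If $L=\mu-\lambda^2$, then $\Lambda(\omega+L/\mu)=0$. Otherwise $L/\mu=\mu^{-1/2}$. The function $\sqrt\Lambda$ is $1$-Lipschitz because $(\Lambda')^2\le2\Lambda$. Hence
\[
\mu\Lambda(\omega+\mu^{-1/2})\le\big(\sqrt{\mu\Lambda(\omega)}+1\big)^2\le1.1\,\mu\Lambda(\omega)+11,
\]
and $1.1+9/16<5/3$.
\end{proof}

Substitute $U=\Omega/L$ in $J$, and write $\gamma_l=\mu+\sqrt\mu\,\xi_l$. The $\xi_l$ have bounded moments of every order, and $a_l\le L(1+|\xi_l|)$. Each singular value of $M/\sqrt L$ exceeds the corresponding one of $N\Omega^{-1/2}$ by at most $\sqrt{\omega\tr\Omega}$. For $a_l>0$ this gives
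\[
\det(a_lI+MM^\top)\le CL^n(2+|\xi_l|)^n(1+\omega\tr\Omega)^n\det(I+N\Omega^{-1}N^\top).
\]
Also,
\[
(\det U)^{(n-1)/2}dU=L^{-n^2}(\det\Omega)^{(n-1)/2}d\Omega,\qquad V(N,U^{-1})=L^{(n-1)/2}V(N,\Omega^{-1}).
\]
By Lemma~\ref{lem:energy}, the integrand of $L^{-(n-1)/2}J$ is therefore at most
\begin{equation}\label{eq:dom}
C(1+\omega)^C(1+\|\xi\|)^Ce^{5n\mu\Lambda(\omega)/6}\;Fe^{-(Q+\tr\Omega)/36},
\end{equation}
which is integrable by Lemma~\ref{lem:int}.

In \eqref{eq:fixed} we have $\Delta(a)^4=\mu^{n(n-1)}\Delta(\xi)^4$, and $\mu^{n(n-1)}$ times the product of factorial ratios tends to one. Chernoff's bound gives $\mathbb P(\gamma_l>\lambda^2)\le(1+\omega)^2e^{-\mu\Lambda(\omega)}$. H\"older's inequality, with exponent $10/9$ on the indicator, now yields
\begin{equation}\label{eq:uniform}
\rho_{d,n}(\lambda)\le CL^{(n-1)/2}(1+\omega)^Ce^{-n\mu\Lambda(\omega)/15}\qquad\text{for all }\lambda .
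\end{equation}

\subsection{Passage to the Limit}
Fix $|x|<1$ and let $\lambda=x\sqrt d$, so that $L\sim d(1-x^2)$. For fixed $N$ and $\Omega$, and uniformly for bounded $\xi$,
\[
a_l/L\to1,\qquad M/\sqrt L\to N\Omega^{-1/2},\qquad \mathcal E\to Q(N,\Omega)+\tr\Omega .
\]
Here $\Lambda(\omega)=0$ for large $d$. Thus \eqref{eq:dom} shows that $L^{-(n-1)/2}J$ is bounded by a polynomial in $\|\xi\|$, and that it converges to $\iint Fe^{-(Q+\tr\Omega)/2}$ uniformly for bounded $\xi$. The vector $\xi$ converges in law to a Gaussian vector, for which Mehta's integral gives $\E\Delta^4=\prod_{j=1}^n\{(2j)!/2\}$. Substituting in \eqref{eq:fixed} gives
\[
L^{-(n-1)/2}\rho_{d,n}(x\sqrt d)\to b_n .
\]
This constant is finite by Lemma~\ref{lem:int}, and it is positive because $F>0$ almost everywhere.

For $|x|>1$, the limit in the theorem is zero by \eqref{eq:uniform}. For large $d$, the same bound dominates $d^{-(n-1)/2}\rho_{d,n}(x\sqrt d)$ by the integrable function $C(1+x^2)^Ce^{-\Lambda(x^2)}$. This proves convergence in $L^1$, and integration gives $E_{d,n}\sim c_nd^{n/2}$.

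\subsection{The First Three Constants}
For $n=1$ we have $F=1$ and $Q=0$, so $b_1=1/\sqrt{2\pi}$ and $c_1=\sqrt{2/\pi}$. Theorem~\ref{thm:two} gives $c_2=1$.

For $n=3$, put $a=N_{12}$ and $b=N_{23}$. Let $\ell_2,\ell_3$ be the last two rows of $(I,R)$, and let $h$ be the distance from $\ell_2$ to the line spanned by $\ell_3$. Directly from the definition,
\[
V=|ab|\,\|\ell_3\|\sqrt{a^2h^2+b^2\|\ell_3\|^2}=|a|\,w^2\sqrt{1+a^2/b'^2},\qquad w=|b|\,\|\ell_3\|,\quad b'=w/h .
\]
Let $B$ be the matrix $A-\lambda I$ in \eqref{eq:schur} with its first row and column deleted. It is independent of $a$ and has an R-2 feature at zero, with spectral projector $P_B$. The norms of $B$ and of $B^\top$ on their respective generalized kernels are $|b|$ and $b'$, and $w=\|BP_B\|$. Transposition therefore exchanges $|b|$ and $b'$, and it fixes $w$ and $\det G$.

The measure on the left of \eqref{eq:leray}, taken for order two in dimension $d-1$, is invariant under transposition. Hence we may replace $b'$ by $|b|$ in $\E[|\det G|^3V]$. Since $\|\ell_3\|^2=1/u_m$, this gives
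\[
\E\big[|\det G|^3V\big]=\E\big[|ab|\sqrt{a^2+b^2}\big]\;\E\big[|\det G|^3/u_m\big]
\]
for almost every $\lambda$, and for all $\lambda$ by continuity.

At $\lambda=0$, Lemma~\ref{lem:change} shows that $u_m$ has the $\mathrm{Beta}(2,m/2)$ law under the weight $|\det G|^3$. The weighted mean of $1/u_m$ is thus $(d-1)/2$. Also, $|\det Z|$ is a product of independent $\chi_1,\dots,\chi_m$ variables, so $\E|\det Z|^3=\kappa_1\kappa_2\kappa_3/(\kappa_{m+1}\kappa_{m+2}\kappa_{m+3})$. Theorem~\ref{thm:exact} now gives
\[
\rho_{d,3}(0)=\frac32\cdot\frac3{\sqrt{2\pi}}\cdot\frac{d-1}2 .
\]
Hence $b_3=9/(4\sqrt{2\pi})$ and $c_3=4b_3/3=3/\sqrt{2\pi}$. \qed

\end{document}
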